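# On the Complexity of Estimating the Effective Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

The effective rank of a positive semidefinite matrix is the number of eigenvalues needed to cover almost all of its trace; equivalently, it is the effective support size of its normalized spectrum. We determine, up to polylogarithmic factors, how many adaptively chosen matrix-vector products are needed to estimate it.

For any constant gap between the two effectiveness thresholds, an effective rank $r$ can be estimated with $O(r^{1/3})$ products, whatever the dimension. Conversely, $\widetilde\Omega(r^{1/3})$ products are needed even for a $\mathrm{poly}(r)$-factor approximation. For $n$-by-$n$ matrices and constant accuracy, we also show that learning the normalized spectrum and estimating the von Neumann entropy take $\widetilde\Theta(n^{1/3})$ products, and that approximating the Schatten $p$-norm, for any constant $p\in(0,2)$, takes $\widetilde\Theta(n^{1/(1+p)})$ products. In particular, the complexity of the nuclear norm is $\widetilde\Theta(\sqrt n)$.

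All the lower bounds follow from one theorem, which carries the moment-matching method of distribution testing over to adaptive matrix-vector algorithms while using only $\widetilde O(q)$ large eigenvalues against $q$ queries.

**Organization.** The model is defined in Section 1.1, the results are stated in Section 1.2, and their proofs are outlined in Section 1.3. Earlier work is discussed in Section 1.4, and notation is fixed in Section 1.5. The algorithms appear in Section 2 and the lower bounds, which are the main contribution, in Section 3.

## 1 Introduction

The $\epsilon$-effective support size of a distribution $\mathcal D$, denoted $\mathtt{ess}_\epsilon(\mathcal D)$, is the least number of elements that carry mass at least $1-\epsilon$. Goldreich [10] asked how hard it is to find a number between $\mathtt{ess}_{\epsilon_2}(\mathcal D)$ and $\mathtt{ess}_{\epsilon_1}(\mathcal D)$. With samples alone, the cost is almost linear in the answer [17]. He showed that an evaluation oracle reduces it to roughly a log-star of the answer, and Narayanan and Tětek [15] reduced it to a constant.

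These algorithms rely on being handed individual elements, whose probabilities can then be looked up. In one of the most common uses of the notion, this is not the case. When we ask how many principal components explain 90% of the variance, the "probabilities" are eigenvalues of a matrix and the "elements" are its unknown eigenvectors. We can evaluate the matrix on any vector, but we are not told which vectors to try. This work determines how much evaluation is worth in that situation.

### 1.1 The model

For a non-zero positive semidefinite (PSD) matrix $A$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, let $\mathcal D_A(i)=\lambda_i/\mathrm{tr}(A)$.

**Definition 1.1** (effective rank): *The $\epsilon$-effective rank of $A$ is $\mathtt{erk}_\epsilon(A)=\mathtt{ess}_\epsilon(\mathcal D_A)$; that is, the least $j$ such that $\sum_{i\le j}\lambda_i\ge(1-\epsilon)\cdot\mathrm{tr}(A)$.*

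A *query* to $A$ is a vector $v$, and it is answered by $Av$. Queries may be chosen adaptively. For a non-symmetric matrix $X$, both $Xv$ and $X^{\top}v$ may be requested. We adopt the two relaxations of [10].

**Definition 1.2** (approximating the effective rank): *A randomized algorithm is an $f$-factor approximator of the $[\epsilon_1,\epsilon_2]$-effective rank if, given query access to any non-zero PSD matrix $A$, with probability at least $2/3$ it outputs a number in $[\mathtt{erk}_{\epsilon_2}(A),\,f\cdot\mathtt{erk}_{\epsilon_1}(A)]$. Such an output is called valid.*

One may also provide a *sampling device*, which returns a centered Gaussian vector with covariance $A$ at the cost of one query. Our algorithms do not use it, and our lower bounds for PSD matrices hold in its presence.

### 1.2 Our main results

**Theorem 1.3** (the complexity of the effective rank): *Fix constants $0\le\epsilon_1<\epsilon_2<1$.*

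1. *There is a $1$-factor approximator of the $[\epsilon_1,\epsilon_2]$-effective rank that, with probability at least $2/3$, gives a valid output within $\mathrm{poly}(1/(\epsilon_2-\epsilon_1))\cdot r^{1/3}$ queries, where $r=\mathtt{erk}_{\epsilon_1}(A)$. It is not given $r$.*
2. *Let $f\ge1$ and let $r$ be sufficiently large. Suppose that an $f$-factor approximator, on every matrix of rank at most $r$, gives a valid output within $q$ queries with probability at least $2/3$. Then $q=\Omega(r^{1/3}/\log^3(fr))$.*

Thus, one can count the significant eigenvalues with far fewer queries than there are such eigenvalues, but the constant complexity of the classical case is out of reach. The same methods settle three other basic problems.

**Theorem 1.4** (spectrum, entropy and Schatten norms): *The following tasks, on $n$-by-$n$ real matrices and with success probability $2/3$, have the stated query complexities.*

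1. *Finding a distribution that is $\gamma$-close to $\mathcal D_A$, for PSD $A$ and any constant $\gamma\in(0,1/2)$: $\widetilde\Theta(n^{1/3})$.*
2. *Estimating the entropy of $\mathcal D_A$ (the von Neumann entropy), for PSD $A$, up to any constant additive error: $\widetilde\Theta(n^{1/3})$.*
3. *Approximating $\|X\|_p=(\sum_i\sigma_i(X)^p)^{1/p}$, for any constant $p\in(0,2)$, up to any constant factor greater than $1$: $\widetilde\Theta(n^{1/(1+p)})$. The lower bound holds even for symmetric $X$.*

Note the jump at $p=2$: the exponent tends to $1/3$ as $p$ increases to $2$, whereas $\|X\|_2$ can be approximated with $O(1)$ random queries. All our lower bounds come from the following result.

**Theorem 1.5** (moment matching against adaptive queries): *There is a constant $C\in\mathbb N$ such that the following holds for all $q,K,L\in\mathbb N$ with $L\ge\log(2q)$. Let*
$$d=CqL^2\qquad\text{and}\qquad\rho=\frac1{Cq\sqrt L}.$$
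*With each distribution $\nu$ on $[-\rho,\rho]$ one can associate a random real symmetric matrix $X_\nu$ of order $2(d+K)$ such that:*

1. *The spectrum of $X_\nu$ consists of two copies of a list made of $d$ numbers in $[-1,1]$ and $K$ independent samples of $\nu$.*
2. *If $\nu$ and $\nu'$ have the same first $L$ moments, then every $q$-query algorithm distinguishes $X_\nu$ from $X_{\nu'}$ with gap $O(K\cdot2^{-L})$.*

We call the $d$ large eigenvalues the *mask*. Its size is almost minimal, since $O(d)$ queries suffice for finding the range of a matrix of rank $d$.

**Open Problem 1.6** (the remaining gap): *Is the complexity in Theorem 1.3 exactly $\Theta(r^{1/3})$ for constant $f$? What is its optimal dependence on $\epsilon_1$ and $\epsilon_2$?*

### 1.3 Techniques

**The algorithms.** Suppose that $\mathrm{tr}(A)=1$. With $O(k)$ queries we can project out a subspace so that all remaining eigenvalues are $O(1/k)$. The eigenvalues that matter are $\Omega(1/r)$. They can be counted, scale by scale, using polynomials of degree $O(\sqrt{r/k})$ in the remaining matrix. Balancing $k$ against $\sqrt{r/k}$ gives $r^{1/3}$.

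**The lower bounds.** This algorithm shows what a hard instance must look like. It can afford only about $q$ eigenvalues of magnitude $1/q$, and these must hide about $q^3$ eigenvalues of magnitude $1/q^3$.

We change the small eigenvalues one at a time, revealing all the others along with their eigenvectors. What remains is a mask and a *single* planted eigenvalue. We show that the acceptance probability of any $q$-query algorithm, viewed as a function of this eigenvalue, is extremely close to a bounded holomorphic function on a disc of radius about $1/q$. On a smaller disc it is therefore close to a polynomial of logarithmic degree, and such a polynomial cannot separate distributions with matching moments.

To prove this we work with unitary matrices and take the mask to be Haar-distributed. The likelihood of any adaptive transcript then has a closed form in terms of the resolvent of the part of the matrix seen so far. A martingale argument shows that no query strategy makes this resolvent much larger than $q$.

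### 1.4 Wider context

For distributions accessed by samples only, testing whether the support size is at most $r$ takes $\Theta(r/\log r)$ samples at constant proximity [21, 22, 9]. Moment matching is the standard source of such lower bounds [17, 21, 22]. The reweighting in Section 3.3 follows Wu and Yang [22].

Rank estimation is well studied in numerical linear algebra (see [8, Sec. 4.7]). Sketching methods [1, 13] use at least $r$ products, while the cost of polynomial filtering [20] depends on the location of the relevant threshold within the spectrum. Determining the exact rank takes a linear number of queries [18].

The closest upper bound we know is due to Bhattacharjee *et al.* [3], who combine deflation with polynomial methods (see also [14]). Their result gives $\widetilde O(\sqrt n)$ queries for Item 1 of Theorem 1.4 and for the nuclear norm. We improve the former and show that the latter is optimal. Our algorithm uses the same ingredients, together with the better resolution of polynomials near an endpoint. A similar cube-root balance appears in [2], for low-rank approximation.

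Lower bounds for Schatten norms were proved for non-adaptive sketches in [12]. For adaptive queries, Chewi *et al.* [6] reduce general algorithms to block Krylov ones, and Dereziński, Epperly and Meyer [7] derive lower bounds for spectral sums from polynomial inapproximability when the dimension is sufficiently large. The reduction of [6] grants the algorithm $\Theta(q^2)$ products, which is far more than the size of our mask. We avoid it, and use instead the fact that the unseen part of a suitable random matrix stays random, as Braverman *et al.* [5] did for Wishart matrices.

Two classical ideas underlie Section 3.1. The unitary map $\Pi R$ used there is essentially the characteristic function of a contraction [19], and the factorization in Claim 3.1.1 is an adaptive analogue of the one in [4].

### 1.5 Conventions and notations

Algorithms use exact real arithmetic, are described by Borel maps, and are charged only for queries. Closeness of distributions refers to total variation distance, and logarithms are to base 2. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_i$ for the $i^{\rm th}$ largest singular value. Lists of eigenvalues are padded with zeros when needed. A *Gaussian vector* has independent standard normal entries.

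## 2 Algorithms

All our upper bounds follow from one procedure.

**Theorem 2.1** (learning the $r$ largest eigenvalues): *For every constant $a\in(0,1]$ there is an algorithm that, given $r\in\mathbb N$, $\gamma\in(0,1)$ and query access to a PSD matrix $A$, makes $\mathrm{poly}(1/\gamma)\cdot r^{1/(1+2a)}$ queries and outputs $\ell_1,\dots,\ell_r\ge0$ such that, with probability at least $1-0.01r^{-1/6}$,*
$$\sum_{i\le r}|\ell_i-\lambda_i^a|\le\gamma\tau,\qquad\text{where }\tau=\sum_i\lambda_i^a .$$

**Proof:** It suffices to obtain error $O(\gamma\tau)$. Let $k=\lceil c\gamma^{-2}r^{1/(1+2a)}\rceil$ for a large constant $c$, and let $h=\lceil k/\gamma\rceil$ and $k'=\lceil h/\gamma\rceil$.

Let $P_k$ be the orthogonal projection onto the span of $Ag_1,\dots,Ag_{2k}$, for independent Gaussian vectors $g_i$. By [11, Sec. 10.3], except with probability $O(e^{-k})$, it holds that $\|(I-P_k)A\|=O(\lambda_{k+1}+(\sum_{i>k}\lambda_i^2/k)^{1/2})$. Since $\lambda_{k+1}^a\le\tau/k$ and $\sum_{i>k}\lambda_i^2\le\lambda_{k+1}^{2-a}\tau$, this gives
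$$\|(I-P_k)A\|=O((\tau/k)^{1/a}).\tag{1}$$
We assume that Eq. (1) holds for both $k$ and $k'$. We shall also need approximate threshold functions.

**Claim 2.1.1** (filters): *For $0<x\le b$ there is a polynomial $\phi_x:[0,b]\to[0,1]$ of degree $O(\gamma^{-1}\log(2/\gamma)\sqrt{b/x})$ such that $\phi_x(\lambda)\ge1-\gamma$ for $\lambda\ge(1+\gamma)x$, and $\phi_x(\lambda)\le\gamma\cdot(\lambda/x)^2$ for $\lambda\le x$.*

Proof: Write $\lambda=by^2$. Take an even function from $[-1,1]$ to $[0,1]$ that is $0$ when $\lambda\le x$, is $1$ when $\lambda\ge(1+\gamma)x$, and has Lipschitz constant $O(\gamma^{-1}\sqrt{b/x})$. By Jackson's theorem it is within $0.05$ of an even polynomial. This is a polynomial $w(\lambda)$ of degree $D=O(\gamma^{-1}\sqrt{b/x})$.

Let $u=((w(\lambda)-w(0))/1.1)^2\in[0,1]$. Then $u>2/3$ for $\lambda\ge(1+\gamma)x$, and $u<0.01$ for $\lambda\le x$. Markov's inequality for derivatives of polynomials gives $u=O((D^2\lambda/b)^2)=O(\gamma^{-4}(\lambda/x)^2)$.

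Let $\phi_x(\lambda)$ be the probability that at least half of $j$ coins of bias $u$ come up heads. This is at most $(4u)^{j/2}$, and it is $1-e^{-\Omega(j)}$ when $u>2/3$. Hence $j=O(\log(2/\gamma))$ will do. ■

By using $\gamma/3$ and rounding $x$ up to a power of $1+\gamma/3$, we may assume that $\phi_x$ is piecewise constant in $x$.

**Algorithm 2.1.2** (the actual algorithm): *Let $A'=(I-P_k)A(I-P_k)$, and let $g,g'$ be fresh Gaussian vectors.*

1. *For $i\le h$, set $\ell_i=\sigma_i(AP_{k'})^a$.*
2. *For $t=\lceil\log k\rceil$, compute $b=2\|(A')^tg'\|^{1/t}$, and let $v_0=\min(1,\gamma k/r)\cdot b^a$.*
3. *For $v\in[v_0,b^a]$, let $\widehat m(v)=g^\top\phi_{v^{1/a}}(A')g$.*
4. *For $h<i\le r$, let $\ell_i$ be the measure of $\{v\in[v_0,b^a]:\widehat m(v)\ge i-\frac12\}$. (If $b=0$, set $\ell_i=0$.)*

All values in Step 3 are computed from the single sequence $g,A'g,(A')^2g,\dots$. There $\sqrt{b/x}\le r^{1/(1+2a)}$, so the number of queries is as claimed.

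*The first $h$ eigenvalues.* By Weyl's inequality, Eq. (1), and $|x^a-y^a|\le|x-y|^a$, the total error in Step 1 is $h\cdot O(\tau/k')=O(\gamma\tau)$.

*Passing to $A'$.* By interlacing, the eigenvalues $\mu_i$ of $A'$ satisfy $\lambda_{i+2k}\le\mu_i\le\lambda_i$. Hence
$$\sum_{i>h}(\lambda_i^a-\mu_i^a)\le\sum_{i=h+1}^{h+2k}\lambda_i^a\le2k\tau/h\le2\gamma\tau,$$
and it suffices to compare $\ell_i$ with $\mu_i^a$ for $i>h$.

*The value of $b$.* We have $b\ge\|A'\|$ unless the component of $g'$ along a top eigenvector is smaller than $2^{-t}$ in magnitude, which has probability at most $1/k$. Let $\beta=\max(\|A'\|,(\tau/k)^{1/a})$. Then $\mathbb E\|(A')^tg'\|^2\le\beta^{2t-a}\tau\le k\beta^{2t}$, so $b\le4\beta$ except with probability $1/k$. We may thus assume that $\|A'\|\le b$ and $b^a=O(\tau/k)$.

*The counts.* Let $m(v)=|\{i:\mu_i^a>v\}|$ and $\overline m(v)=\mathrm{tr}\,\phi_{v^{1/a}}(A')=\mathbb E[\widehat m(v)]$. All integrals below are over $v\in[v_0,b^a]$. An eigenvalue $\mu$ contributes at most $\gamma\mu^a$ to $\int|\overline m-m|$ from each of the three ranges $x\le\mu/(1+\gamma)$, $\ \mu/(1+\gamma)<x<\mu$ and $x\ge\mu$, where $x=v^{1/a}$. Hence $\int|\overline m-m|\le3\gamma\tau$ and $\int\overline m\le4\tau$.

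Since $\mathrm{Var}[\widehat m(v)]\le2\overline m(v)$, the Cauchy–Schwarz inequality gives
$$\mathbb E\int|\widehat m-\overline m|\le\sqrt{8b^a\tau}=O(\tau/\sqrt k).$$
So this integral is at most $\gamma\tau$, except with probability $O(1/(\gamma\sqrt k))$. Finally, $\mu_i^a$ is the measure of $\{v\ge0:m(v)\ge i\}$, and therefore
$$\sum_{h<i\le r}|\ell_i-\mu_i^a|\le rv_0+2\int|\widehat m-m|=O(\gamma\tau).$$
Since $k\ge c\gamma^{-2}r^{1/3}$, the failure probabilities sum to at most $0.01r^{-1/6}$. ■

**Proving Item 1 of Theorem 1.3.** Let $\gamma=(\epsilon_2-\epsilon_1)/10$. For $r'=1,2,4,\dots$, invoke Theorem 2.1 with $a=1$ and $r'$. Also compute an estimate $\widehat\tau$ of $\mathrm{tr}(A)$ by averaging $g^\top Ag$ over $O(\gamma^{-2}(r')^{1/6})$ Gaussian vectors. By Chebyshev's inequality, its relative error exceeds $\gamma$ with probability at most $0.01(r')^{-1/6}$. If some $j\le r'$ satisfies
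$$\sum_{i\le j}\ell_i/\widehat\tau\ \ge\ 1-(\epsilon_1+\epsilon_2)/2,$$
then output the least such $j$ and halt.

The total failure probability is at most $0.02\sum_{i\ge0}2^{-i/6}<1/3$. If no failure occurs, each left-hand side is within $3\gamma$ of $\sum_{i\le j}\mathcal D_A(i)$. Hence no $j<\mathtt{erk}_{\epsilon_2}(A)$ qualifies, whereas $j=\mathtt{erk}_{\epsilon_1}(A)$ qualifies once $r'$ reaches it. The output is thus valid, and the costs form a geometric sum. ■

**Proving the upper bounds of Theorem 1.4.** Use Theorem 2.1 with $r=n$. For Item 1, take $a=1$ and normalize the output. Item 2 follows by taking $\gamma$ to be a small constant times $1/\log n$, since the entropies of $\gamma$-close distributions over $[n]$ differ by $O(\gamma\log(n/\gamma))$. For Item 3, take $A=X^\top X$ and $a=p/2$, and output $(\sum_i\ell_i)^{1/p}$. ■

## 3 Lower bounds

### 3.1 Hiding a single eigenvalue

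In this section the input is a unitary matrix $U$ of order $N$. A query is a vector in $\mathbb C^N$, to be multiplied by either $U$ or $U^*$. Let
$$U_\theta=W\,(U'\oplus e^{i\theta})\,W^*,$$
where $U'$ and $W$ are independent Haar-distributed unitary matrices of orders $N-1$ and $N$.

**Theorem 3.1** (the acceptance probability is almost holomorphic): *There is a constant $C_0$ such that the following holds for $L\ge\max(1,\log q)$ and $N\ge C_0qL^2$. Consider a deterministic $q$-query algorithm with output in $[0,1]$, and let $\mathrm{acc}(\theta)$ be its expected output on $U_\theta$. Then there is a holomorphic function $F$ on the disc $|\theta|<1/(600q\sqrt L)$ such that $|F|\le3$, and $|\mathrm{acc}(\theta)-F(\theta)|=O(e^{-4L})$ for almost every real $\theta$ in this disc.*

**Proof:** We run the algorithm on a Haar-distributed $U$, and express $\mathrm{acc}(\theta)$ by a change of measure. Unless stated otherwise, probabilities refer to this execution, whose output is denoted by $Z$.

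*A normal form.* We may remove from each query the component whose image is already known, and substitute a fresh direction if nothing is left. After $k$ queries, the algorithm then knows $U$ on a $k$-dimensional subspace. Let $J_k$ be the matrix that agrees with $U$ on this subspace and vanishes on its orthogonal complement. Thus $J_0=0$ and
$$J_{k+1}=J_k+uy^*,$$
where $y\in\ker J_k$ and $u\in\ker J_k^*$ are unit vectors. Either $y$ is the query and $u=Uy$ is the answer, or $u$ is the query and $y=U^*u$ is the answer.

By induction and the invariance of Haar measure, conditioned on the transcript we have $U=J_k+H$, where $H$ is a Haar-distributed isometry from $\ker J_k$ onto $\ker J_k^*$, extended by zero. In particular, each answer is uniform on the unit sphere of the relevant $(N-k)$-dimensional space.

*The resolvent.* Write $J=J_k$, and let $\Pi=I-J^*J$ and $\Pi'=I-JJ^*$ be the projections onto $\ker J$ and $\ker J^*$. Suppose that $|z|=1$ and that $R=R(z)=(I-zJ)^{-1}$ exists. Multiplying by $I-zJ$ and its adjoint, one verifies that
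$$R^*\Pi R=R+R^*-I=R\,\Pi'R^*.\tag{2}$$
For $w\in\ker J^*$ we have $Rw=w+zJRw$, and the two summands are orthogonal. Hence
$$\|Rw\|^2=\|w\|^2+\|JRw\|^2\qquad\text{and}\qquad\|\Pi Rw\|=\|w\|.\tag{3}$$
So $\Pi R$ maps $\ker J^*$ isometrically onto $\ker J$. The symmetric statements hold for $R^*$ on $\ker J$.

**Claim 3.1.1** (the determinant): *Almost surely, no $J_k$ has an eigenvalue of modulus $1$. Furthermore, $\mathbb E\,|\det(I-zJ_q)|^{-4}\le2$ for every $z$ with $|z|=1$.*

Proof: Assume inductively that $J_k$ has no such eigenvalue. Then
$$\det(I-zJ_{k+1})=\det(I-zJ_k)\cdot(1-\alpha),\qquad\text{where }\alpha=z\,y^*R(z)u.$$
By Eq. (3), for each $z$ exactly one value of the answer gives $\alpha=1$. As $z$ varies, these values form a smooth curve, which has measure zero. This proves the first part.

For fixed $z$, Eq. (3) also shows that, given the past, $\alpha$ is distributed as a coordinate of a uniform unit vector in $\mathbb C^m$, where $m=N-k$. Thus
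$$\mathbb E|1-\alpha|^{-4}=\sum_{j\ge0}(j+1)^2\,\mathbb E|\alpha|^{2j}=\sum_{j\ge0}(j+1)^2\binom{m+j-1}{j}^{-1}=1+O(1/m).$$
The product of $q$ such factors is at most $2$ when $C_0$ is large. ■

**Claim 3.1.2** (the likelihood of a transcript): *For $J=J_q$ and $z=e^{-i\theta}$, let*
$$\Lambda(\theta)=|\det(I-zJ)|^{-2}\cdot\mathbb E_w\big[\|R(z)w\|^{-2}\big],$$
*where $w$ is a uniform unit vector in $\ker J^*$. Then $\mathrm{acc}(\theta)=\mathbb E[Z\cdot\Lambda(\theta)]$ for almost every $\theta$.*

Proof: For a unitary matrix $V$ with eigenvalues $e^{i\theta_j}$, let $\Delta_j(V)=\prod_{l\ne j}|e^{i\theta_j}-e^{i\theta_l}|^2$. By Weyl's integration formula, the eigenvalues of a Haar matrix of order $N$ have density $\prod_{j<l}|e^{i\theta_j}-e^{i\theta_l}|^2/N!$ with respect to the uniform distribution, and its eigenbasis is Haar-distributed independently of them. Comparing orders $N$ and $N-1$, we get, for every Borel function $h\ge0$ on the circle,
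$$\int_0^{2\pi}h(\theta)\,\mathrm{acc}(\theta)\,\frac{d\theta}{2\pi}=\mathbb E\Big[Z\cdot\sum_j\frac{h(\theta_j)}{\Delta_j(U)}\Big].\tag{4}$$
The same comparison shows that $\mathbb E\sum_j1/\Delta_j(V)=1$ for a Haar matrix $V$ of any order.

Fix the transcript, which determines $Z$ and $J$. We average the sum in Eq. (4) over $H$. Let $G(\theta)$ be the restriction of $zHR(z)$ to $\ker J^*$. By Eq. (3) it is unitary, and for each fixed $\theta$ it is Haar-distributed. Since $I-zU=(I-zHR)(I-zJ)$, we have
$$\det(I-zU)=\det(I-zJ)\cdot\det(I-G(\theta)).\tag{5}$$

The family $G(\theta)$ is analytic, so by Rellich's theorem it has analytic eigenvalues $e^{i\psi_j(\theta)}$ and unit eigenvectors $w_j(\theta)$. Note that $\frac{d}{d\theta}(zR)=-izR^2$, that $H^*H=\Pi$, and that $w_j^*R=w_j^*$. Using Eq. (2), we obtain
$$\psi_j'=-i\,w_j^*G^*G'w_j=-w_j^*R^*\Pi R^2w_j=-w_j^*(R+R^*-I)Rw_j=-\|Rw_j\|^2 .$$

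Now replace $H$ by $e^{i\varphi}H$, with $\varphi$ uniform in $[0,2\pi)$; this does not change its distribution. By Eq. (5), $e^{i\theta}$ is an eigenvalue of $J+e^{i\varphi}H$ exactly when $\varphi\equiv-\psi_j(\theta)\pmod{2\pi}$ for some $j$. The value of $\Delta$ at this eigenvalue is the squared modulus of the $\theta$-derivative of the determinant, which equals
$$|\det(I-zJ)|^2\cdot|\psi_j'(\theta)|^2\cdot\Delta_j(G(\theta)).$$
Changing variables from $\varphi$ to $\theta$ along each branch contributes a factor of $|\psi_j'|$. So the average over $\varphi$ of the sum in Eq. (4) is
$$\int_0^{2\pi}\frac{h(\theta)}{|\det(I-zJ)|^2}\sum_j\frac1{\|R(z)w_j(\theta)\|^2\cdot\Delta_j(G(\theta))}\;\frac{d\theta}{2\pi}.$$

Finally, average over $H$ for each fixed $\theta$. Each eigenvector of $G(\theta)$ is uniformly distributed given the eigenvalues, and $\mathbb E\sum_j1/\Delta_j(G(\theta))=1$. The result is $\int h(\theta)\Lambda(\theta)\,d\theta/2\pi$. Since $h$ is arbitrary, the claim follows. ■

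We next bound the resolvent at $z=1$. Let $S_k=(I-J_k)^{-1}-I$ and $\Gamma=30q\sqrt L$. Call the transcript *good* if $|\mathrm{tr}\,S_q|\le q$ and $\|S_q\|_F\le\Gamma$.

**Claim 3.1.3** (the resolvent stays small): *The transcript is good with probability $1-O(e^{-9L})$.*

Proof: Let $R=(I-J_k)^{-1}$ and $\alpha=y^*Ru$. The Sherman–Morrison formula gives
$$S_{k+1}-S_k=\frac{Ru\,y^*R}{1-\alpha}.\tag{6}$$

Suppose that $|\mathrm{tr}\,S_k|\le q$. By Eq. (3), the quadratic form $\|Rw\|^2-\|w\|^2$ on $\ker J_k^*$ is non-negative and has rank at most $q$. By Eq. (2), its trace is
$$\mathrm{tr}(R+R^*-I)-(N-k)=k+2\,\mathrm{Re}\,\mathrm{tr}\,S_k\le3q.$$
The same holds for $R^*$ on $\ker J_k$. In particular, $\|R\Pi'\|$ and $\|\Pi R\|$ are at most $2\sqrt q$.

Assume that $y$ is the query and $u$ is the answer; the other case is symmetric. For any fixed vector $e$, it holds that $\Pr[|e^*u|^2>t\|e\|^2]\le\exp(-tN/2)$. Hence, except with probability $O(e^{-10L})$,
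$$|\alpha|\le\tfrac12,\qquad\|Ru\|^2\le2,\qquad|y^*R^2u|\le4q\sqrt{20L/N}.\tag{7}$$
For the second inequality, apply the tail bound with $t=1/(3q)$ to the at most $q$ eigenvectors of the form that have non-zero eigenvalues. For the third, use $\|\Pi'R^*R^*y\|\le4q$.

Under Eq. (7), the increment in Eq. (6) has Frobenius norm at most $6\sqrt q$. Its trace has modulus at most $0.1\sqrt{q/L}$, provided that $C_0$ is large.

Multiplying $u$ by $e^{i\varphi}$ preserves both its distribution and the conditions in Eq. (7), and turns the increment into $Ruy^*R\cdot e^{i\varphi}/(1-e^{i\varphi}\alpha)$. The average of this over $\varphi$ is zero. Hence, we obtain a martingale by replacing the increments with zero from the first step at which $|\mathrm{tr}\,S_k|>q$ or Eq. (7) fails.

A $q$-step martingale in a Hilbert space, starting at zero and having increments of norm at most $b$, ever reaches norm $x$ with probability at most $2\exp(-x^2/(2qb^2))$ [16, Thm. 3.5]. So the trace of our martingale reaches modulus $q$ with probability at most $2e^{-50L}$, and its Frobenius norm reaches $\Gamma$ with probability at most $2e^{-12L}$. Adding the probability $O(qe^{-10L})$ of stopping because of Eq. (7), the claim follows. ■

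*The analytic continuation.* Fix a good transcript, and write $J=J_q$, $S=S_q$ and $R=R(1)$. Let $\zeta=e^{-i\theta}-1$ and $\xi=e^{i\theta}-1$. Since $I-e^{-i\theta}J=(I-J)(I-\zeta S)$, for real $\theta$ we have
$$\Lambda(\theta)=\frac{|\det(I-J)|^{-2}}{\det(I-\zeta S)\det(I-\xi S^*)}\cdot\mathbb E_w\left[\frac1{(Rw)^*(I-\xi S^*)^{-1}(I-\zeta S)^{-1}(Rw)}\right].$$
We use this formula to define $\Lambda(\theta)$ for complex $\theta$ with $|\theta|<1/(20\Gamma)$. There $|\zeta|,|\xi|\le0.1/\Gamma$, and so
$$|\ln\det(I-\zeta S)|\le|\zeta|\cdot|\mathrm{tr}\,S|+\sum_{j\ge2}(|\zeta|\cdot\|S\|_F)^j/j\le0.11.$$
The same bound holds for the other determinant. Also, $(I-\xi S^*)^{-1}(I-\zeta S)^{-1}$ is within $1/4$ of $I$ in operator norm, and $\|Rw\|\ge1$. Hence $\Lambda$ is holomorphic in this disc, and satisfies $|\Lambda(\theta)|\le2|\det(I-J)|^{-2}$.

Let $F(\theta)=\mathbb E[Z\cdot\mathbf 1_{\rm good}\cdot\Lambda(\theta)]$. By Claim 3.1.1, $F$ is holomorphic and $|F|\le2\sqrt2<3$. For real $\theta$ and any transcript, Eq. (3) gives $\Lambda(\theta)\le|\det(I-e^{-i\theta}J)|^{-2}$. Combining the three claims with the Cauchy–Schwarz inequality, for almost every real $\theta$ in the disc we get
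$$|\mathrm{acc}(\theta)-F(\theta)|\le\sqrt{2\Pr[\text{not good}]}=O(e^{-4L}).$$
The theorem follows. ■

### 3.2 Hiding many eigenvalues: proof of Theorem 1.5

Draw $x_1,\dots,x_K$ independently from $\nu$, and let $\theta_j=\arcsin x_j$. For independent Haar matrices $U'$ and $W$ of orders $d$ and $d+K$, let
$$U=W\,(U'\oplus e^{i\theta_1}\oplus\cdots\oplus e^{i\theta_K})\,W^*.$$
Define $X_\nu$ to be the Hermitian matrix $(U-U^*)/(2i)$, viewed as a real symmetric operator on $\mathbb C^{d+K}=\mathbb R^{2(d+K)}$. This doubles all multiplicities, so Item 1 holds. A query to $X_\nu$ can be answered by one query to $U$ and one to $U^*$.

Turning to Item 2, we may fix the algorithm's coins. The algorithm is then given by $q+1$ Borel maps, which produce its queries and its output. By the theorems of Lusin and Tietze, each map agrees with a continuous one outside a set of histories that has arbitrarily small probability under both $X_\nu$ and $X_{\nu'}$. So we may assume that the output is a continuous $[0,1]$-valued function of the matrix.

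Consider the hybrids in which $x_1,\dots,x_j$ are drawn from $\nu'$ and the rest from $\nu$. Two neighboring hybrids differ only in the distribution of one $x_j$. In both, $U$ is distributed as
$$W'(U_{\theta_j}\oplus D)(W')^*,$$
where $U_{\theta_j}$ is as in Section 3.1 with $N=d+1$, the diagonal matrix $D$ holds the other $K-1$ planted eigenvalues, and $W'$ is an independent Haar matrix.

Fix $W'$ and $D$. We obtain a $2q$-query algorithm for $U_{\theta_j}$, to which Theorem 3.1 applies if $C$ is large. Its function $\mathrm{acc}$ is continuous, so the conclusion of that theorem holds for every real $\theta$ in the disc.

For large $C$, the function $F(\arcsin x)$ is holomorphic and bounded by $3$ on $|x|\le2\rho$. By Cauchy's estimates, on $[-\rho,\rho]$ it is within $3\cdot2^{-L}$ of its Taylor polynomial of degree $L$. This polynomial has the same expectation under $\nu$ and $\nu'$. Hence neighboring hybrids differ by $O(2^{-L})$, and summing over $j$ completes the proof. ■

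### 3.3 Deriving the lower bounds

Let $n$ be large, and set $L=\lceil2\log n\rceil$ and $M=L^2$. Given $q$, let $d$ and $\rho$ be as in Theorem 1.5, and let $K=\lfloor n/2\rfloor-d$. In all our applications $d\le n/L$. If $n$ is odd, we pad the matrices with a zero row and column. The gap in Theorem 1.5 is then $O(1/n)$.

**Proposition 3.2** (two distributions with matching moments): *For every $B\in[1,K]$, letting $s=B/K$, there are distributions $\nu_0$ and $\nu_1$ on $[-\rho,\rho]$ with the same first $L$ moments such that the following hold with probability $1-o(1)$.*

1. *Among $K$ samples of $\nu_1$, at most $2BM^2$ are non-zero.*
2. *Among $K$ samples of $\nu_0$, at least $(1-2/L)K$ have square $s\rho^2/2$. If $B\ge L^3$, then the sum of all $K$ squares is at most $(1+1/L)B\rho^2/2$.*

**Proof:** Consider the Fejér kernel $\Phi(t)=\frac1{M-L}|\sum_{k=0}^{M-L-1}e^{ikt}|^2$. For $0\le j<2M$, let
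$$t_j=\pi j/M,\qquad\omega_j=\Phi(t_j)/M,\qquad y_j=\sin^2(t_j/2).$$
If $Q$ is a polynomial of degree at most $L$, then $\Phi(t)Q(\sin^2(t/2))$ is a trigonometric polynomial of degree less than $M$. Its mean therefore equals its average over any $M$ equally spaced points of the circle. So
$$\sum_{j\text{ even}}\omega_jQ(y_j)=\sum_{j\text{ odd}}\omega_jQ(y_j),\tag{8}$$
and both sides equal $1$ when $Q=1$. Note that $y_0=0$ and $\omega_0=1-1/L$, whereas $y_j\ge1/M^2$ for odd $j$.

For $b\in\{0,1\}$, define $\nu_b$ as follows. For each $j\equiv b\pmod2$, with probability $\omega_js/(y_j+s)$ output $\pm\rho\sqrt{(y_j+s)/2}$, with a random sign. With the remaining probability output $0$.

The odd moments vanish. The moment of order $2k\ge2$ is $s(\rho^2/2)^k\sum_{j\equiv b}\omega_j(y_j+s)^{k-1}$, so the first $L$ moments match by Eq. (8).

A sample of $\nu_1$ is non-zero with probability at most $sM^2$. A sample $x$ of $\nu_0$ has square $s\rho^2/2$ with probability $1-1/L$, and $2x^2/\rho^2$ has mean $s$ and variance at most $2s$. Both items follow from Chebyshev's inequality. ■

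**Theorem 3.3** (low rank versus an almost flat spectrum): *For all sufficiently large $n$ and every $r\in[n]$, more than $r^{1/3}/\log^3n$ queries are needed to distinguish, with gap $1/4$, PSD matrices $A$ of order $n$ and rank at most $r$ from those for which $\mathcal D_A$ is $O(1/\log n)$-close to the uniform distribution on $[n]$. This holds also in the presence of a sampling device.*

**Proof:** Suppose that $1\le q\le r^{1/3}/\log^3n$. Use Proposition 3.2 with $B=Ld/\rho^2=\Theta(q^3L^4)$, which lies in $[L^3,K]$. Let $A=X^2$, where $X$ is either $X_{\nu_1}$ or $X_{\nu_0}$. A query to $A$ costs two queries to $X$, and a sample is obtained by applying $X$ to a Gaussian vector. Accordingly, we define $d$ and $\rho$ with $2q$ in place of $q$. By Theorem 1.5, the distinguishing gap is $O(1/n)$.

The following holds with probability $1-o(1)$. Under $\nu_1$, the rank of $A$ is at most $2d+4BM^2=O(q^3L^8)$, which is less than $r$. Under $\nu_0$, the matrix $A$ has $(1-O(1/L))\cdot n$ eigenvalues that equal $s\rho^2/2$, while
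$$\mathrm{tr}(A)\le2d+(1+1/L)B\rho^2=(1+3/L)Ks\rho^2\le(1+3/L)\cdot n\cdot s\rho^2/2.$$
Hence $\mathcal D_A$ is $O(1/L)$-close to uniform. ■

**Proving Item 2 of Theorem 1.3.** Let $n=\lceil4fr/(1-\epsilon_2)\rceil$. Run the approximator for at most $q$ queries, and accept if it outputs a number that is at most $fr$. A matrix of rank at most $r$ is accepted with probability at least $2/3$. A matrix of the second type in Theorem 3.3 has $\mathtt{erk}_{\epsilon_2}(A)\ge(1-\epsilon_2-o(1))n>fr$, so it is accepted with probability at most $1/3$. Hence $q>r^{1/3}/\log^3n$. ■

**Proving the lower bounds of Theorem 1.4.** For Items 1 and 2, use Theorem 3.3 with $r=\lfloor n/\log n\rfloor$. For matrices of the first type, $\mathcal D_A$ is at distance $1-o(1)$ from uniform and has entropy at most $\log n-\log\log n$. For those of the second type, it is at distance $o(1)$ from uniform and has entropy $\log n-O(1)$. Solving either task therefore distinguishes the two types.

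For Item 3, let $f$ be the approximation factor, and use Proposition 3.2 with $B=d/\rho^p=O(q^{1+p}L^3)$. With probability $1-o(1)$,
$$\|X_{\nu_1}\|_p^p\le2d+4BM^2\rho^p\le6M^2d,$$
whereas
$$\|X_{\nu_0}\|_p^p\ge K\cdot(s\rho^2/2)^{p/2}\ge\frac d2\cdot(K/B)^{1-p/2}.$$
Suppose that $q\le n^{1/(1+p)}/\log^cn$, for a sufficiently large constant $c=c(p)$. Then $B\le K$, and the ratio between the two bounds exceeds $f^{2p}$ for large $n$. An approximation to within a factor of $f$ would thus distinguish $X_{\nu_0}$ from $X_{\nu_1}$, contradicting Theorem 1.5. ■
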